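# Fritz John Multipliers Aligned with Nearly Least Violations in Convex Programming over Polyhedral Cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

The enhanced Fritz John conditions of Bertsekas, Ozdaglar, and Tseng recover a multiplier of a convex program as a limit of normalized constraint violations. We prove a version that holds before the limit is taken. Consider a finite-dimensional convex program with finitely many inequality constraints and a finite optimal value. Given $\epsilon>0$, each point whose cost is below and close enough to this value can be replaced by a point with no larger cost and at most $1+\epsilon$ times the violation, whose violation vector is itself the constraint part of a Fritz John multiplier. No closedness, constraint qualification, or attainment is assumed. If there is no duality gap, or if the cost is lower semicontinuous at one feasible point, the cost can be kept unchanged, and the earlier conditions follow in a stronger form. The corresponding result at the dual optimal value needs only that this value be finite. With alignment in place of proportionality, the results hold for every norm and every polyhedral constraint cone. They fail for every nonpolyhedral closed convex cone.

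## 1. INTRODUCTION

The subject of this paper is the convex program

$$\begin{aligned}&\text{minimize}\quad f(x)\\ &\text{subject to}\quad x\in X,\qquad g(x)\in -K.\end{aligned}\tag{P}$$

The set $X\subset\Re^n$ is nonempty and convex, and $K\subset\Re^r$ is a closed convex cone with dual cone $K^*=\{\mu\mid \mu's\ge0\ \text{for all } s\in K\}$. A prime stands for transposition and $|\cdot|$ for the Euclidean norm. The function $f:X\to\Re$ is convex, and $g:X\to\Re^r$ is such that $\mu'g$ is convex for each $\mu\in K^*$. The dual of (P) is

$$\begin{aligned}&\text{maximize}\quad q(\mu)=\inf_{x\in X}\{f(x)+\mu'g(x)\}\\ &\text{subject to}\quad \mu\in K^*.\end{aligned}\tag{D}$$

The optimal values of (P) and (D) are written $f^*$ and $q^*$, so that $q^*\le f^*$.

Fix any norm $\|\cdot\|$ on $\Re^r$, with dual norm $\|\cdot\|_*$, and let $\Lambda=\{\mu\in K^*\mid\|\mu\|_*\le1\}$. The *violation* at $x\in X$ is

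$$v(x)=\min_{s\in K}\|g(x)+s\|=\max_{\mu\in\Lambda}\mu'g(x),\tag{1.1}$$

where the second equality is minimum-norm duality [Lue69, Sec. 5.13]. Thus $v$ is convex, vanishes exactly at the feasible points, and satisfies $\mu'g(x)\le\|\mu\|_*v(x)$ for $\mu\in K^*$. Borrowing a term from [Lue69], we call a nonzero $\mu\in K^*$ and an infeasible $x\in X$ *aligned* if

$$\mu'g(x)=\|\mu\|_*\,v(x).$$

By the *standard case* we mean $K=\Re^r_+$ with the Euclidean norm. There $v(x)=|g^+(x)|$, where $g^+$ is the componentwise positive part of $g$, and alignment means that $\mu$ is a positive multiple of $g^+(x)$.

For a real number $\tau$, a *$\tau$-multiplier* is a nonzero pair $(\mu_0,\mu)\in\Re_+\times K^*$ such that

$$\mu_0\tau=\inf_{x\in X}\{\mu_0f(x)+\mu'g(x)\}.$$

For $\tau=f^*$ these are the *FJ-multipliers*, named after John [Joh48], and for $\tau=q^*$ they are the *dual FJ-multipliers* of [BOT06]. A vector $\mu$ is a *geometric multiplier* if $(1,\mu)$ is an FJ-multiplier.

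Bertsekas, Ozdaglar, and Tseng [BOT06, Props. 2.1 and 4.1] proved the following in the standard case. If (P) is feasible and $f,g_1,\dots,g_r$ have closed epigraphs, then there is an FJ-multiplier $(\mu_0^*,\mu^*)$ such that either $\mu^*=0$, or some sequence of infeasible points $x^k\in X$ satisfies

$$f(x^k)\to f^*,\qquad v(x^k)\to0,\qquad \frac{f^*-f(x^k)}{v(x^k)}\to\frac{|\mu^*|}{\mu_0^*}\in(0,\infty],\tag{1.2}$$

$$\frac{g^+(x^k)}{|g^+(x^k)|}\to\frac{\mu^*}{|\mu^*|}.\tag{1.3}$$

When $\mu_0^*>0$, the geometric multiplier $\mu^*/\mu_0^*$ has least norm. They also proved a dual counterpart, with $q^*$ in place of $f^*$.

Relation (1.3) ties violations to multipliers only in the limit, and the quadratic penalty idea behind it gives no more. For example, let $X=\Re^2$ and

$$f(x)=-x_1-x_2,\qquad g_1(x)=x_1,\qquad g_2(x)=x_2+x_2^2.$$

The only geometric multiplier is $(1,1)$. For any $m>0$, a minimizer of $f+(m/2)|g^+|^2$ has $x_2>0$ and $g_1(x)=(1+2x_2)g_2(x)$, so its violation vector is not proportional to $(1,1)$. Proportionality does hold on the nearby curve $x_1=x_2+x_2^2$, $x_2>0$. Here such a curve exists because $g$ is locally invertible. In general there may be more constraints than variables, the data may be nonsmooth, and (P) may have neither a solution nor a geometric multiplier.

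We show that aligned points exist in all these situations, and that requiring alignment is asymptotically free. For polyhedral $K$ and any norm, the results are as follows.

(a) Let $f^*$ be finite and $\epsilon>0$. For every $y\in X$ with $f(y)$ below and close enough to $f^*$, there is an $x\in X$ with
$$f(x)\le f(y),\qquad v(x)\le(1+\epsilon)v(y),$$
that is aligned with the vector $\mu$ of an FJ-multiplier $(\mu_0,\mu)$. Nothing else is assumed.

(b) If in addition $q^*=f^*$, or $f$ is lower semicontinuous at one feasible point, we can have $f(x)=f(y)$. In the standard case this gives (1.2) and (1.3) with *every* term on the left of (1.3) being the constraint part of an FJ-multiplier. No closedness of $X$ or $g$ is needed.

(c) The same conclusions hold at the level $q^*$ whenever $q^*$ is finite. There, $v(x^k)$ can be made asymptotic to the least violation at which the cost $f(x^k)$ can be reached. This is a sharp statement also for $\mu_0^*=0$, where the earlier conditions say only that a ratio diverges.

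Conversely, (a) fails for every nonpolyhedral $K$.

Sequential enhancements of the Fritz John conditions go back to Hestenes [Hes75] and were developed for smooth problems by Bertsekas and Ozdaglar [BeO02]. Later work treats nonsmooth data [YeZ13], complementarity and vanishing constraints [KaS10], [KhN18], bilevel programs [Luo26], and the structure of the resulting multiplier sets [AnSS24]. To our knowledge, these results relate the sizes of the violations to the multiplier at most in the limit, and [BOT06] remains the closest result on sensitivity for general convex programs.

Section 2 develops a fixed point argument that produces aligned points. Section 3 proves (a)-(c) together, at any level between $q^*$ and $f^*$, and derives a constraint qualification. Section 4 proves the converse and shows that other features of the results cannot be improved.

## 2. EXISTENCE OF ALIGNED POINTS

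Consider the standard case and a convex set $C\subset X$ that contains no feasible point. If $x$ minimizes $|g^+|$ over $C$, then $g^+(x)$ is the least-norm element of $g(C)+\Re^r_+$, so $g^+(x)'g(z)\ge0$ for all $z\in C$. For $C=\{z\in X\mid f(z)<f^*\}$, this familiar argument would make $g^+(x)$ the constraint part of an FJ-multiplier. On that set, however, the infimum of $|g^+|$ is zero and is not attained. We will replace minimization by a fixed point problem, in which trial multipliers are pushed slightly away from a target set.

Two facts about relative interiors will be used repeatedly. First, if $x\in X$, $z\in\mathrm{ri}(X)$, and $\alpha\in(0,1]$, then $(1-\alpha)x+\alpha z\in\mathrm{ri}(X)$ [Roc70, Th. 6.1]. Hence a finite system of strict convex inequalities that is solvable in $X$ is solvable in $\mathrm{ri}(X)$. Second, a real-valued convex function on $X$ is continuous on $\mathrm{ri}(X)$ [Roc70, Th. 10.1]. By choosing a basis of the span of $K^*$ inside $K^*$, we see that $\mu'g(x)$ is jointly continuous on $\mathrm{ri}(X)\times K^*$.

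The first lemma constructs the push. It borrows two devices: successive radial projections onto faces, as in the deformation theorem of Federer and Fleming [FeF60], and the lifting of a Voronoi diagram to a polyhedron [EdS86]. A polytope is counted among its own faces.

**Lemma 2.1:** Let $\Omega\subset\Re^r$ be a polytope, let $Q\subset\Re^r$ be closed and convex, and let $\theta>0$. There exist a compact set $\Sigma\subset\Omega\setminus Q$ and a continuous map $\rho:\Omega\setminus Q\to\Sigma$ such that, for all $\nu\in\Omega\setminus Q$:

(i) Every face of $\Omega$ that contains $\nu$ contains $\rho(\nu)$.

(ii) $\|\rho(\nu)-\nu\|_*\le\theta$.

**Proof:** We first obtain (i) alone. Write $\Omega=\{\nu\mid a_i'\nu\le b_i,\ i=1,\dots,m\}$. For $p\in\Omega\cap Q$ and $\nu\in\Omega\setminus Q$, define

$$\gamma_p(\nu)=\max_{\{i\,\mid\, a_i'p<b_i\}}\frac{a_i'(\nu-p)}{b_i-a_i'p},\qquad R_p(\nu)=p+\frac{\nu-p}{\gamma_p(\nu)}.$$

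Since $\Omega$ is bounded and $\nu\ne p$, some index satisfies $a_i'p<a_i'\nu\le b_i$. Therefore $0<\gamma_p(\nu)\le1$, and $R_p$ is continuous. The point $R_p(\nu)$ satisfies the inequalities that are slack at $p$ by the definition of $\gamma_p$. It satisfies the others because $a_i'(\nu-p)\le0$ for them. Thus $R_p(\nu)\in\Omega$.

The point $\nu$ either equals $R_p(\nu)$ or lies strictly between $p$ and $R_p(\nu)$. This gives the first two properties below, and an index attaining the maximum in $\gamma_p(\nu)$ gives the third.

(1) $R_p(\nu)\notin Q$.

(2) Every face that contains $\nu$ contains $R_p(\nu)$.

(3) Some face contains $R_p(\nu)$ and does not contain $p$.

For each face $F$ that meets $Q$, select $p_F\in F\cap Q$. Let $\rho$ be the composition of the finitely many maps $R_{p_F}$, in any order, or the identity if there are none. By (1), $\rho$ is a continuous map of $\Omega\setminus Q$ into itself, and by (2) it satisfies (i).

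Let $G$ be the smallest face containing $\rho(\nu)$. By (3) and (2), $G$ contains none of the points $p_F$. If $G$ met $Q$, it would contain $p_G$, so $G\cap Q=\emptyset$. We may therefore take $\Sigma$ to be the union of the faces disjoint from $Q$, which is compact.

To obtain (ii) as well, choose points $c_1,\dots,c_L\in\Omega$ so densely that each cell

$$\Omega_l=\{\nu\in\Omega\mid |\nu-c_l|\le|\nu-c_j|,\ j=1,\dots,L\}$$

has $\|\cdot\|_*$-diameter at most $\theta$. Let $\psi(\nu)=\max_l\{c_l'\nu-|c_l|^2/2\}$. Within $\Omega$, the $l$th term attains the maximum exactly on $\Omega_l$. Apply the first part of the proof in $\Re^{r+1}$ to

$$\hat\Omega=\Big\{(\nu,h)\ \Big|\ \nu\in\Omega,\ \psi(\nu)\le h\le\max_\Omega\psi\Big\},\qquad \hat Q=Q\times\Re,$$

obtaining $\hat\rho$ and $\hat\Sigma$. Now let $\rho(\nu)$ be the projection of $\hat\rho(\nu,\psi(\nu))$ on $\Re^r$, and let $\Sigma$ be the projection of $\hat\Sigma$. This is a compact subset of $\Omega\setminus Q$.

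If $F$ is a face of $\Omega$, then $(F\times\Re)\cap\hat\Omega$ is a face of $\hat\Omega$, so (i) holds. The graph of $\psi$ over $\Omega_l$ is also a face of $\hat\Omega$. Hence $\nu\in\Omega_l\setminus Q$ implies $\rho(\nu)\in\Omega_l$, which proves (ii). **Q.E.D.**

In the standard case, property (i) will prevent the push from putting weight on a constraint that is strictly satisfied. This is why the error in the next lemma is proportional to $v(x)$, however large $|g(x)|$ may be. It is also important that $\Sigma$ does not depend on $Y$.

**Lemma 2.2:** Let $K$ be polyhedral, let $Q\subset K^*$ be closed and convex, and let $\theta\in(0,1)$. There is a compact set $\Sigma\subset K^*\setminus Q$ with the following property. Suppose that $Y\subset\mathrm{ri}(X)$ is nonempty, compact, and convex, contains no feasible point, and satisfies

$$\min_{y\in Y}\xi'g(y)<(1-\theta)\min_{y\in Y}v(y),\qquad\forall\ \xi\in\Sigma.\tag{2.1}$$

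Then there exist $x\in Y$, $\mu\in Q$, and $\xi\in K^*$ such that

$$\|\mu\|_*=1,\qquad \mu'g(x)=v(x),\tag{2.2}$$

$$\|\xi\|_*\le1+\theta,\qquad (1-\theta)v(x)\le\xi'g(x)=\min_{y\in Y}\xi'g(y).\tag{2.3}$$

**Proof:** Let $\Omega$ be the intersection of $K^*$ with a cube containing $\Lambda$. Since $K^*$ is polyhedral, $\Omega$ is a polytope. Take $\Sigma$ and $\rho$ from Lemma 2.1. Let $d(\nu)$ be the distance from $\nu$ to $Q$, which is $\infty$ if $Q$ is empty. For $k=1,2,\dots$, define on $\Omega$

$$\rho_k(\nu)=\begin{cases}\nu+\min\{1,k\,d(\nu)\}\,\big(\rho(\nu)-\nu\big)&\text{if }\nu\notin Q,\\ \nu&\text{if }\nu\in Q.\end{cases}$$

This map is continuous, because $\rho(\nu)-\nu$ is bounded. It takes values in $\Omega$ and inherits properties (i) and (ii) of Lemma 2.1.

Given $Y$, consider the set-valued map of $Y\times\Lambda$ into itself

$$(x,\mu)\ \mapsto\ \Big(\arg\min_{y\in Y}\rho_k(\mu)'g(y)\Big)\times\Big(\arg\max_{\lambda\in\Lambda}\lambda'g(x)\Big).$$

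Its domain is nonempty, compact, and convex. Its values are nonempty and convex, since $\rho_k(\mu)\in K^*$, and its graph is closed by joint continuity. By Kakutani's theorem [Kak41], it has a fixed point $(x^k,\mu^k)$. Put $\xi^k=\rho_k(\mu^k)$. By Eq. (1.1), we have $\mu^{k\prime}g(x^k)=v(x^k)>0$. Hence $\|\mu^k\|_*=1$ and $\|\xi^k\|_*\le1+\theta$.

Choose $s\in K$ so that $u=g(x^k)+s$ has norm $v(x^k)$. Then

$$v(x^k)=\mu^{k\prime}u-\mu^{k\prime}s\le v(x^k)-\mu^{k\prime}s,$$

which forces $\mu^{k\prime}s=0$ and $\mu^{k\prime}u=v(x^k)$. The set $\{\nu\in\Omega\mid\nu's=0\}$ is a face of $\Omega$, so $\xi^{k\prime}s=0$ too. Consequently,

$$\min_{y\in Y}\xi^{k\prime}g(y)=\xi^{k\prime}g(x^k)=\xi^{k\prime}u\ge\mu^{k\prime}u-\theta\|u\|=(1-\theta)v(x^k).\tag{2.4}$$

Comparison with Eq. (2.1) shows that $\xi^k\notin\Sigma$. If we had $d(\mu^k)\ge1/k$, then $\xi^k=\rho(\mu^k)$ would belong to $\Sigma$. Hence $d(\mu^k)<1/k$.

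Let $(x,\mu,\xi)$ be a cluster point of $\{(x^k,\mu^k,\xi^k)\}$. Then $\mu\in Q$, and Eqs. (2.2) and (2.3) follow by continuity. **Q.E.D.**

## 3. FRITZ JOHN CONDITIONS WITH EXACT ALIGNMENT

In [BOT06], separate arguments handle problems with a primal solution, with a dual solution, and with neither. Here one argument covers all cases, under the following assumption on the level $\tau$.

**Assumption 3.1: (Admissible Level)** We have $f^*<\infty$ or $q^*>-\infty$. The number $\tau$ is finite, satisfies $q^*\le\tau\le f^*$, and the set $C=\{x\in X\mid f(x)<\tau\}$ is nonempty.

The choices $\tau=f^*$ and $\tau=q^*$ are admissible whenever the value in question is finite and exceeds $\inf_Xf$. If it equals $\inf_Xf$, then $(1,0)$ is a multiplier and no improvement in cost is possible. For some conclusions we add the next assumption, which takes the place of closedness.

**Assumption 3.2: (Dual Level or One-Point Semicontinuity)** Either $\tau=q^*$, or $f$ is lower semicontinuous, relative to $X$, at some feasible point.

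All points of $C$ are infeasible. We define

$$\sigma=\inf_{x\in C}\frac{v(x)}{\tau-f(x)},\qquad \omega(t)=\inf\{v(x)\mid x\in X,\ f(x)\le t\}.$$

Thus $1/\sigma\in(0,\infty]$ is the best improvement per unit of violation, and $\omega(t)$ is the least violation needed to reach cost $t$. The function $\omega$ is the one used in level-set methods, and its connection with $q^*$ is known [EsF20]. The next lemma collects the elementary facts that we need.

**Lemma 3.1:** Let Assumption 3.1 hold.

(a) For each $\eta>0$, there is a $w\in\mathrm{ri}(X)$ with $f(w)<\tau+\eta$ and $v(w)<\eta$.

(b) Let $h$ be either $v$ or $\xi'g$ with $\xi\in K^*$. If $z\in C$ and $f(z)<t<\tau$, then
$$\inf\{h(y)\mid y\in\mathrm{ri}(X),\ f(y)<t\}\le\frac{\tau-t}{\tau-f(z)}\,h(z).$$

(c) A nonzero pair $(\mu_0,\mu)\in\Re_+\times K^*$ is a $\tau$-multiplier if and only if $\mu_0(f-\tau)+\mu'g\ge0$ on $X$. In that case $\mu_0\le\sigma\|\mu\|_*$.

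(d) We have $\omega(t)/(\tau-t)\to\sigma$ as $t\uparrow\tau$, and $\omega(t)>0$ for all $t<q^*$.

**Proof:** (a) It is enough to show that $(0,\tau)$ lies in the closure of the convex set

$$A=\{(g(x),f(x))\mid x\in X\}+(K\times\Re_+).$$

Otherwise, strict separation gives $\mu\in K^*$, $\mu_0\ge0$, and $\beta>0$ with $\mu_0f+\mu'g\ge\mu_0\tau+\beta$ on $X$. If $\mu_0>0$, then $q(\mu/\mu_0)>\tau\ge q^*$, which is impossible. If $\mu_0=0$, then (P) is infeasible, so by assumption $q(\lambda)>-\infty$ for some $\lambda\in K^*$. Then $q(\lambda+k\mu)\ge q(\lambda)+k\beta\to\infty$, again contradicting $q^*\le\tau$.

(b) Let $\bar\alpha=(\tau-t)/(\tau-f(z))$ and $\alpha\in(\bar\alpha,1)$, so that $(1-\alpha)\tau+\alpha f(z)<t$. With $w$ as in (a), the point $y=(1-\alpha)w+\alpha z$ lies in $\mathrm{ri}(X)$ and has $f(y)<t$ for small $\eta$. Also $h(y)\le c\eta+\alpha h(z)$, where $c$ is $1$ or $\|\xi\|_*$. Let $\eta\downarrow0$, and then $\alpha\downarrow\bar\alpha$.

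(c) By (a), the infimum of $\mu_0(f-\tau)+\mu'g$ over $X$ is never positive, which proves the equivalence. For a $\tau$-multiplier and $z\in C$, we have $\mu_0(\tau-f(z))\le\mu'g(z)\le\|\mu\|_*v(z)$, which proves the bound.

(d) For $z\in C$ and $f(z)<t<\tau$, the definition of $\sigma$ and part (b) give

$$\sigma\le\frac{\omega(t)}{\tau-t}\le\frac{v(z)}{\tau-f(z)}.$$

This proves the limit. If $t<q^*$, take $\lambda\in K^*$ with $q(\lambda)>t$. Every $x\in X$ with $f(x)\le t$ satisfies $\|\lambda\|_*v(x)\ge q(\lambda)-t$, so $\omega(t)>0$. **Q.E.D.**

We now come to the main result.

**Proposition 3.1: (Exact Alignment at Nearly Least Violation)** Let $K$ be polyhedral and let Assumption 3.1 hold. For each $\epsilon\in(0,1)$ there is a $t_\epsilon<\tau$ with the following property. For every $t\in(t_\epsilon,\tau)$ and every $y\in X$ with $f(y)\le t$, there exist $x\in\mathrm{ri}(X)$ and a $\tau$-multiplier $(\mu_0,\mu)$ such that

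$$f(x)\le t,\qquad 0<v(x)\le(1+\epsilon)v(y),\tag{3.1}$$

$$\|\mu\|_*=1,\qquad \mu'g(x)=v(x),\qquad (1-\epsilon)\sigma\le\mu_0\le\sigma.\tag{3.2}$$

If Assumption 3.2 also holds, they can be chosen so that $f(x)=t$.

**Proof:** Choose $\theta\in(0,\epsilon)$ with $(1+\theta)^2\le(1-\theta)(1+\epsilon)$. Let $a=(1-\theta)\sigma$ and

$$Q=\big\{\mu\in K^*\ \big|\ \mu'g(z)\ge a\big(\tau-f(z)\big)\ \text{for all } z\in C\big\}.$$

This set is closed and convex. Let $\Sigma$ be the compact set that Lemma 2.2 associates with $Q$ and $\theta$.

Each $\xi\in\Sigma$ satisfies $\xi'g(z)<a(\tau-f(z))$ for some $z\in C$, and this inequality persists near $\xi$. By compactness, $z$ can always be taken from a fixed nonempty finite set $Z\subset C$. We define

$$t_\epsilon=\max_{z\in Z}f(z)<\tau.$$

Fix $t$ and $y$ as in the statement. By Lemma 3.1(b), for each $\xi\in\Sigma$ there is a point of $\mathrm{ri}(X)$ at which $f<t$ and $\xi'g<a(\tau-t)$. Using compactness again, we find $y^1,\dots,y^m\in\mathrm{ri}(X)$, all of cost less than $t$, such that

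$$\min_{1\le i\le m}\xi'g(y^i)<a(\tau-t),\qquad\forall\ \xi\in\Sigma.\tag{3.3}$$

(If $\Sigma$ is empty, take $m=0$.) Since $f(y)<f^*$, we have $v(y)>0$. Moving $y$ slightly toward a point of $Z$, and then into $\mathrm{ri}(X)$, we obtain $y^0\in\mathrm{ri}(X)$ with

$$f(y^0)<t,\qquad v(y^0)<(1+\theta)v(y).$$

Let $w\in\mathrm{ri}(X)$ be arbitrary for the moment, and set

$$Y=\big\{z\in\mathrm{conv}\{w,y^0,\dots,y^m\}\ \big|\ f(z)\le t\big\}.$$

This is a compact convex subset of $\mathrm{ri}(X)$ that contains every $y^i$ and no feasible point. For $z\in Y$, the definition of $\sigma$ gives $(1-\theta)v(z)\ge a(\tau-t)$. Together with Eq. (3.3), this verifies Eq. (2.1).

Lemma 2.2 now provides $x\in Y$, $\mu\in Q$, and $\xi\in K^*$ satisfying Eqs. (2.2) and (2.3). In particular,

$$(1-\theta)v(x)\le\xi'g(y^0)\le(1+\theta)v(y^0)\le(1+\theta)^2v(y),$$

so Eq. (3.1) holds.

Next we find $\mu_0$. Since $\mu\in Q$, the convex functions $a(f-\tau)+\mu'g$ and $f-\tau$ are nowhere both negative on $X$. By the theorem of the alternative for strict convex inequalities [Roc70, Th. 21.1], there are $\beta_1,\beta_2\ge0$, not both zero, with

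$$\beta_1\big(a(f-\tau)+\mu'g\big)+\beta_2(f-\tau)\ge0\quad\text{on }X.$$

We have $\beta_1>0$, because $C$ is nonempty. Put $\mu_0=a+\beta_2/\beta_1$. By Lemma 3.1(c), $(\mu_0,\mu)$ is a $\tau$-multiplier and $a\le\mu_0\le\sigma$. This proves Eq. (3.2).

Finally, let Assumption 3.2 hold. We claim that $w$ can be chosen so that the resulting set $Y$ satisfies

$$(1+\theta)v(w)<(1-\theta)\min_{z\in Y}v(z).\tag{3.4}$$

If $\tau=q^*$, then $\min_Yv\ge\omega(t)>0$ for every $w$, and the claim follows from Lemma 3.1(a).

Otherwise, $f$ is lower semicontinuous at a feasible point $\bar x$. Let $P=\mathrm{conv}\{\bar x,y^0,\dots,y^m\}$. All points of $P$ other than $\bar x$ lie in $\mathrm{ri}(X)$, so $f$ is lower semicontinuous on $P$, and $P_t=\{z\in P\mid f(z)\le t\}$ is compact. This set contains no feasible point, and in particular it lies in $\mathrm{ri}(X)$. Hence $\min_{P_t}v>0$. For $w=(1-\eta)\bar x+\eta y^0$ with $\eta\in(0,1)$, we have $w\in\mathrm{ri}(X)$, $Y\subset P_t$, and $v(w)\le\eta v(y^0)$. A small $\eta$ therefore gives Eq. (3.4).

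With this choice of $w$, Eqs. (2.3) and (3.4) imply

$$\xi'g(w)\le(1+\theta)v(w)<(1-\theta)v(x)\le\xi'g(x).$$

If $f(x)<t$, a short step from $x$ toward $w$ would remain in $Y$ and strictly decrease $\xi'g$, contrary to Eq. (2.3). Thus $f(x)=t$. **Q.E.D.**

Taking $t=f(y)$ gives the replacement property described in Section 1. Letting $\epsilon$ tend to zero gives the strengthened Fritz John conditions.

**Proposition 3.2: (Enhanced Fritz John Conditions with Exact Alignment)** Let $K$ be polyhedral and let Assumptions 3.1 and 3.2 hold. There is a $\tau$-multiplier $(\mu_0^*,\mu^*)$, with $\|\mu^*\|_*=1$ and $\mu_0^*=\sigma$, that satisfies the following condition.

(EA) There exist infeasible points $x^k\in X$ and $\tau$-multipliers $(\mu_0^k,\mu^k)\to(\mu_0^*,\mu^*)$ such that

$$f(x^k)<\tau,\qquad\|\mu^k\|_*=1,\qquad\mu^{k\prime}g(x^k)=v(x^k),\qquad\forall\ k,\tag{3.5}$$

$$f(x^k)\to\tau,\qquad v(x^k)\to0,\qquad\frac{\tau-f(x^k)}{v(x^k)}\to\frac1{\mu_0^*}\in(0,\infty].\tag{3.6}$$

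We have $\mu_0^*>0$ if and only if $\tau=q^*$ and (D) has an optimal solution. In that case $\mu^*/\mu_0^*$ is an optimal solution of (D) of least dual norm. Furthermore, either one of the following can be arranged when its hypothesis holds.

(a) If $\tau=q^*$, then $v(x^k)/\omega\big(f(x^k)\big)\to1$.

(b) If $\tau=f^*$ and $x^*$ is an optimal solution at which $f$ is lower semicontinuous, then $x^k\to x^*$.

**Proof:** Let $\epsilon_k=1/(k+1)$, and choose $t_k\in(t_{\epsilon_k},\tau)$ with $t_k>\inf_Xf$ and $t_k\to\tau$. Select $y^k\in X$ with $f(y^k)\le t_k$ and

$$v(y^k)\le\begin{cases}(1+\epsilon_k)\,\omega(t_k)&\text{if }\omega(t_k)>0,\\ \epsilon_k(\tau-t_k)&\text{if }\omega(t_k)=0.\end{cases}$$

Prop. 3.1 gives points $x^k$ and $\tau$-multipliers $(\mu_0^k,\mu^k)$ that satisfy Eq. (3.5) and

$$f(x^k)=t_k,\qquad\omega(t_k)\le v(x^k)\le(1+\epsilon_k)v(y^k),\qquad\mu_0^k\to\sigma.$$

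By Lemma 3.1(d), $v(x^k)/(\tau-t_k)\to\sigma$, which yields Eq. (3.6). Along a subsequence, $\mu^k$ converges to some $\mu^*$, and $(\sigma,\mu^*)$ is a $\tau$-multiplier by Lemma 3.1(c). This proves (EA). If $\tau=q^*$, then $\omega(t_k)>0$ for all $k$, so (a) holds.

If $\sigma>0$, then $q(\mu^*/\sigma)=\tau\ge q^*$. Hence $\tau=q^*$, and $\mu^*/\sigma$ is a dual optimal solution of norm $1/\sigma$. Conversely, if $\tau=q^*$ and $\lambda$ is dual optimal, then $(1,\lambda)$ is a $\tau$-multiplier, so $1\le\sigma\|\lambda\|_*$ by Lemma 3.1(c). This shows both that $\sigma>0$ and that $1/\sigma$ is the least norm.

For (b), let $(\mathrm P_k)$ be problem (P) with $X$ replaced by $\{x\in X\mid|x-x^*|\le1/k\}$. Its optimal value is $f^*$. For $z\in X$ and $\alpha\in(0,1]$, the point $z_\alpha=(1-\alpha)x^*+\alpha z$ satisfies

$$v(z_\alpha)\le\alpha v(z),\qquad f^*-f(z_\alpha)\ge\alpha\big(f^*-f(z)\big).$$

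It follows that $(\mathrm P_k)$ satisfies Assumptions 3.1 and 3.2 with $\tau=f^*$, and has the same $\sigma$ as (P).

Let $(\mu_0,\mu)$ be an FJ-multiplier of $(\mathrm P_k)$, and put $h=\mu_0(f-f^*)+\mu'g$. Since $h(x^*)\le0$, we have $0\le h(z_\alpha)\le\alpha h(z)$ for small $\alpha$. Thus $(\mu_0,\mu)$ is an FJ-multiplier of (P).

Now apply (EA) to each $(\mathrm P_k)$. Retain one term $x^k$, $(\mu_0^k,\mu^k)$ of the resulting sequence, chosen so that

$$f^*-f(x^k)<\frac1k,\qquad\left|\frac{v(x^k)}{f^*-f(x^k)}-\sigma\right|<\frac1k,\qquad|\mu_0^k-\sigma|<\frac1k.$$

A subsequence along which $\mu^k$ converges satisfies (EA) and (b). **Q.E.D.**

In the standard case, Eq. (3.5) says that

$$\frac{g^+(x^k)}{|g^+(x^k)|}=\mu^k,\qquad\forall\ k,$$

so (EA) with $\tau=f^*$ implies (1.2) and (1.3). We thus obtain the existence assertions of [BOT06, Props. 2.1 and 4.1] with a stronger conclusion and with closedness reduced to Assumption 3.2. With $\tau=q^*$ we obtain those of [BOT06, Props. 3.2, 3.3, and 4.2], again with a stronger conclusion. Here closedness, primal feasibility, and the condition on the domains of the closures in their Prop. 3.3 are all removed.

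Other norms give other exact relations. For $K=\Re^r_+$ and the $\ell_p$ norm with $1<p<\infty$, the components of $\mu^k$ are proportional to $g_j^+(x^k)^{p-1}$. For the maximum norm, $\mu^k$ is supported on the constraints that are most violated at $x^k$.

### Alignment and Constraint Qualifications

Consider the closed convex cone

$$N=\{\mu\in K^*\mid\mu'g(z)\ge0\ \text{for all } z\in X\}.$$

For a feasible problem in the standard case, pseudonormality [BOT06, Def. 3.1] forbids every pair $\mu\in N$, $x\in X$ with $\mu'g(x)>0$. It turns out to be enough to forbid the aligned pairs.

**Proposition 3.3: (Error Bound and Existence of Geometric Multipliers)** Let $K$ be polyhedral, and assume that no infeasible point of $X$ is aligned with a nonzero vector of $N$.

(a) There exist a polytope $Z\subset\mathrm{ri}(X)$ and $\kappa>0$ such that, for every $y\in X$, the set $(1-\alpha)y+\alpha Z$ with $\alpha=\min\{1,\kappa v(y)\}$ contains a feasible point.

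(b) For every convex $f:X\to\Re$ with $f^*$ finite, there is a geometric multiplier.

**Proof:** (a) Take $\Sigma$ from Lemma 2.2 with $Q=N$ and $\theta=1/2$. Each $\xi\in\Sigma$ satisfies $\xi'g(z)<0$ for some $z\in\mathrm{ri}(X)$. By compactness, there are a nonempty polytope $Z\subset\mathrm{ri}(X)$ and $\kappa>0$ such that $\min_Z\xi'g\le-\|\xi\|_*/\kappa$ for all $\xi\in\Sigma$.

The assertion is trivial for feasible $y$. For infeasible $y$, the set $Y=(1-\alpha)y+\alpha Z$ lies in $\mathrm{ri}(X)$, and

$$\min_{z\in Y}\xi'g(z)\le\|\xi\|_*\big((1-\alpha)v(y)-\alpha/\kappa\big)\le0,\qquad\forall\ \xi\in\Sigma.$$

If $Y$ contained no feasible point, we would have $\min_Yv>0$. Lemma 2.2 would then produce an aligned pair of the forbidden kind.

(b) If $\inf_Xf=f^*$, the zero vector is a geometric multiplier. Otherwise, Prop. 3.1 with $\tau=f^*$ gives an FJ-multiplier $(\mu_0,\mu)$ with $\mu$ aligned with an infeasible point. Since $\mu\notin N$, we must have $\mu_0>0$. **Q.E.D.**

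The hypothesis holds for $X=\Re$ and $g(x)=(x,-x,x^2)$ in the standard case, where $N=\{\mu\ge0\mid\mu_1=\mu_2\}$ and pseudonormality fails. Part (a) is an error bound of the type that Robinson [Rob75] obtained under the Slater condition; local error bounds under quasinormality are treated in [YeZ13].

Part (a) also shows that if the convex inequalities $g(x)\le0$ have no solution in $X$, then some $x\in X$ satisfies $g^+(x)'g(z)\ge0$ for all $z\in X$. This is a nonlinear relative of Gaddum's theorem [Gad52], by which a closed convex cone that is not a subspace shares a nonzero vector with its dual cone.

## 4. SHARPNESS OF THE CONDITIONS

Polyhedrality entered only through the polytope $\Omega$ in Lemma 2.2. We now show that it is exactly the right hypothesis. The proof uses a theorem of Mirkil [Mir57]: a closed convex cone in $\Re^r$ all of whose linear images are closed is polyhedral.

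**Proposition 4.1: (Exact Alignment Characterizes Polyhedral Cones)** For a closed convex cone $K\subset\Re^r$ and any norm on $\Re^r$, the following are equivalent.

(i) $K$ is polyhedral.

(ii) Every problem (P) with this cone and with $\inf_Xf<f^*<\infty$ has an FJ-multiplier $(\mu_0,\mu)$ such that $\mu$ is aligned with some $x\in X$ satisfying $f(x)<f^*$.

(iii) Statement (ii) holds for those problems in which $X=\Re^n$ for some $n$, $g$ is linear, $f$ is a strictly convex quadratic, and $q^*=f^*$.

**Proof:** Prop. 3.1 shows that (i) implies (ii), and (iii) is a special case of (ii).

Suppose that $K$ is not polyhedral. Then neither is $K^*$, so there are a matrix $B$ and a vector $c\in\mathrm{cl}(BK^*)\setminus BK^*$. In particular $c\neq0$. With $n$ the number of rows of $B$, let

$$X=\Re^n,\qquad f(x)=\tfrac12|x|^2-c'x,\qquad g(x)=B'x.$$

Then $q(\mu)=-|B\mu-c|^2/2$, so $q^*=0$ and (D) has no optimal solution. The origin is feasible with cost zero, so $f^*=0>\inf_Xf$.

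Every FJ-multiplier therefore has the form $(0,\mu)$ with $\mu\ne0$ and $\inf_x(B\mu)'x=0$. This forces $B\mu=0$. For every infeasible $x$ we then have $\mu'g(x)=0<\|\mu\|_*v(x)$, so (iii) fails. **Q.E.D.**

The remaining examples are in the standard case. The first shows that the factor $1+\epsilon$ in Prop. 3.1 is needed. It also shows that the convergence in Prop. 3.2(a) has no rate valid for all problems, even with differentiable data and the Slater condition.

**Example 4.1**

Let $\phi(s)=\int_0^s\chi$, where $\chi:\Re\to\Re$ is continuous, nondecreasing, and zero exactly on $(-\infty,0]$. Take $X=\Re^2$ and

$$f(x)=-x_1-x_2,\qquad g_1(x)=x_1,\qquad g_2(x)=x_2+\phi(x_2).$$

Then $f^*=q^*=0$, and the FJ-multipliers are the positive multiples of $(1,(1,1))$. A point $x$ aligned with $(1,1)$ has $g(x)=(u,u)$ with $u>0$, and hence $x_2>0$. Put $\beta=\phi(x_2)/x_2>0$. Then $u=(1+\beta)x_2$, and the cost of $x$ is $t=-(2+\beta)x_2$.

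For $t$ near zero we have $\beta\le1$. Let $\delta=\beta u/5\le x_2$ and $y=(x_1+\delta,x_2-\delta)$. Then $f(y)=t$, and convexity gives $0\le g_2(y)\le u-(1+\beta)\delta$. Therefore

$$\omega(t)^2\le v(y)^2\le2u^2-2\beta u\delta+5\delta^2=\Big(1-\frac{\beta^2}{10}\Big)v(x)^2.$$

Since $x_2\ge|t|/3$, we have $\beta\ge\chi(x_2/2)/2\ge\chi(|t|/6)/2$. Thus, for $t$ near zero, every aligned point of cost $t$ satisfies

$$\frac{v(x)}{\omega(t)}\ge1+\frac{\chi(|t|/6)^2}{80}.$$

The function $\chi$ may approach zero as slowly as we please.

**Example 4.2**

The multipliers in (EA) must be allowed to depend on $k$. Take $X=\Re$, $f(x)=-x$, and $g(x)=(x,x^2)$. The geometric multipliers are the vectors $(1,\beta)$ with $\beta\ge0$. A point $x>0$ is aligned with $(1,x)$ and with no other geometric multiplier. No two cost-improving points are aligned with the same vector, and none is aligned with the least-norm multiplier $(1,0)$.

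Finally, Assumption 3.2 cannot be omitted from Prop. 3.2 or from the last assertion of Prop. 3.1. This is shown by Example 4.1 of [BOT06], where $X=[0,\infty)$, $g(x)=x$, $f(0)=0$, and $f(x)=-1$ for $x>0$. In that problem no point has cost strictly between $q^*=-1$ and $f^*=0$.

## 5. REFERENCES

[AnSS24] Andreani, R., Schuverdt, M. L., and Secchin, L. D., 2024. "On Enhanced KKT Optimality Conditions for Smooth Nonlinear Optimization," SIAM J. Optim., Vol. 34, No. 2.

[BOT06] Bertsekas, D. P., Ozdaglar, A. E., and Tseng, P., 2006. "Enhanced Fritz John Conditions for Convex Programming," SIAM J. Optim., Vol. 16, pp. 766-797. Statement numbers refer to Report LIDS 2631, M.I.T., July 2004.

[BeO02] Bertsekas, D. P., and Ozdaglar, A. E., 2002. "Pseudonormality and a Lagrange Multiplier Theory for Constrained Optimization," J. Optim. Theory Appl., Vol. 114, pp. 287-343.

[EdS86] Edelsbrunner, H., and Seidel, R., 1986. "Voronoi Diagrams and Arrangements," Discrete Comput. Geom., Vol. 1, pp. 25-44.

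[EsF20] Estrin, R., and Friedlander, M. P., 2020. "A Perturbation View of Level-Set Methods for Convex Optimization," Optim. Lett., Vol. 14, pp. 1989-2006.

[FeF60] Federer, H., and Fleming, W. H., 1960. "Normal and Integral Currents," Ann. of Math., Vol. 72, pp. 458-520.

[Gad52] Gaddum, J. W., 1952. "A Theorem on Convex Cones with Applications to Linear Inequalities," Proc. Amer. Math. Soc., Vol. 3, pp. 957-960.

[Hes75] Hestenes, M. R., 1975. Optimization Theory: The Finite Dimensional Case, Wiley, New York.

[Joh48] John, F., 1948. "Extremum Problems with Inequalities as Subsidiary Conditions," in Studies and Essays: Courant Anniversary Volume, Interscience, New York, pp. 187-204.

[KaS10] Kanzow, C., and Schwartz, A., 2010. "Mathematical Programs with Equilibrium Constraints: Enhanced Fritz John-Conditions, New Constraint Qualifications, and Improved Exact Penalty Results," SIAM J. Optim., Vol. 20, pp. 2730-2753.

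[Kak41] Kakutani, S., 1941. "A Generalization of Brouwer's Fixed Point Theorem," Duke Math. J., Vol. 8, pp. 457-459.

[KhN18] Khare, A., and Nath, T., 2018. "Enhanced Fritz John Stationarity, New Constraint Qualifications and Local Error Bound for Mathematical Programs with Vanishing Constraints," arXiv:1805.02186.

[Lue69] Luenberger, D. G., 1969. Optimization by Vector Space Methods, Wiley, New York.

[Luo26] Luo, H., 2026. "Necessary Optimality Conditions for Bilevel Programming Using Tangential Subdifferentials," arXiv:2609.36948.

[Mir57] Mirkil, H., 1957. "New Characterizations of Polyhedral Cones," Canad. J. Math., Vol. 9, pp. 1-4.

[Rob75] Robinson, S. M., 1975. "An Application of Error Bounds for Convex Programming in a Linear Space," SIAM J. Control, Vol. 13, pp. 271-273.

[Roc70] Rockafellar, R. T., 1970. Convex Analysis, Princeton Univ. Press, Princeton, NJ.

[YeZ13] Ye, J. J., and Zhang, J., 2013. "Enhanced Karush-Kuhn-Tucker Condition and Weaker Constraint Qualifications," Math. Program., Vol. 139, pp. 353-381.
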